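# ACCELERATION ALONG THE MULTIOBJECTIVE STEEPEST DESCENT DIRECTION: REGULAR PROBLEMS AND TWO OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fliege, Vaz, and Vicente proved a $1/k$ rate for gradient descent on convex vector functions and asked whether acceleration is possible with the multiobjective steepest descent direction. We give two affirmative answers for convex objectives with Lipschitz continuous gradients and bounded level sets.

The first holds for any number of objectives. It assumes that the Pareto critical points dominating the starting point have affinely independent gradients and positive multipliers. Nesterov's iteration along this direction, with a sufficiently large friction parameter, then has the rate $1/k^2$, and its multipliers converge. The second holds for two objectives and needs no regularity. A method moving only along steepest descent directions reaches accuracy $\epsilon$ with $O(\epsilon^{-11/15}\log^5(1/\epsilon))$ directions and exact one-dimensional searches, against $O(1/\epsilon)$ for gradient descent.

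**Keywords:** Multiobjective optimization, steepest descent, acceleration, global rates, worst-case complexity.

**Math. Subject Classification (2020):** 90C29, 90C25, 90C60.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}F(x)\equiv(f_1(x),\dots,f_m(x)),\qquad m\ge2,$$

where every $f_i$ is convex and has an $L$-Lipschitz continuous gradient. The steepest descent direction of Fliege and Svaiter [6] is

$$d(x)=\arg\min_{d\in\mathbb R^n}\Big\{\max_i\nabla f_i(x)^\top d+\tfrac12\|d\|^2\Big\}.\tag{1}$$

Fliege, Vaz, and Vicente [7] showed that descent along (1) has the rate $1/k$, measured in a weighted sum whose weights are averages of the multipliers of (1). To identify the limiting weights they assumed that the multipliers converge. They closed by pointing out the difficulty of obtaining Nesterov's rate $1/k^2$ [8] with the direction (1).

Later work has avoided this difficulty in two ways. El Moudden and El Mouatasim [5] combined (1) with momentum and obtained $1/k^2$, assuming that the multipliers are eventually constant. The method is then a single-objective method (see the discussion in [11]). Tanabe, Fukuda, and Yamashita [13] and Sonntag and Peitz [11] obtained $1/k^2$ without such an assumption, but they replaced (1) by a subproblem that involves the previous iterate or the momentum. For (1) itself, Attouch and Garrigos [1] studied an inertial system with constant friction, and lower bounds for general first-order methods are given in [10]. We know of no global rate better than $1/k$ for the direction (1) when its multipliers keep changing.

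The obstacle is that each step is a gradient step for a different weighted sum. Momentum may then decrease the current sum while increasing the next one. We overcome this in two settings, both with bounded level sets.

In Section 3 we allow any $m$ and assume that the Pareto critical points dominating $x^0$ are regular (Definition 2.1). Nesterov's iteration along (1), with enough friction, then has the rate $1/k^2$. The rate holds for one fixed weighted sum, and convergence of the multipliers is a conclusion. For strongly convex objectives the leading term of the complexity bound is $\sqrt{L/\mu}\,\log(1/\epsilon)$. The key fact is that no objective can *decrease* much faster than the others, which allows weights to be compared multiplicatively.

In Section 4 we take $m=2$ and drop regularity. We obtain the rate $k^{-15/11}$ up to logarithms, for a method that also uses objective values and exact one-dimensional searches. Thus the rate of [7] is not a barrier for the direction (1) on the class of convex biobjective problems. We do not claim that the exponent is optimal.

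## 2. Pareto criticality and the optimality gap

Write $g(x)=-d(x)$, and let $\mathbf 1$ be the vector of ones. The vector $g(x)$ is the element of least norm in the convex hull of the gradients [6]. Hence

$$g(x)=\sum_i\lambda_i\nabla f_i(x),\qquad \nabla f_i(x)^\top g(x)\ge\|g(x)\|^2,\ \text{ with equality if }\lambda_i>0,$$

for a multiplier vector $\lambda=\lambda(x)$ in the unit simplex. If $\lambda$ is not unique, any choice is allowed. The point $x$ is Pareto critical when $g(x)=0$.

We measure optimality by the merit function used in [11, 13],

$$u(x)=\sup_{y}\min_i\,\big(f_i(x)-f_i(y)\big).$$

It vanishes exactly at weak Pareto points, and $F(x')\le F(x)-s\mathbf 1$ implies $u(x')\le u(x)-s$. Throughout the paper we assume that

$$\mathcal S=\{x: f_i(x)\le f_i(x^0)\text{ for some }i\}\quad\text{has diameter at most }R.\tag{2}$$

Every convex combination of the objectives then has a minimizer in $\mathcal S$.

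The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. **In all lemmas and proofs we divide the objectives by $2L$, so that $L=1/2$.** The theorems are stated in the original units. With $g=g(y)$ and $\lambda=\lambda(y)$, smoothness and convexity give

$$F(y-g)\le F(y)-\tfrac34\|g\|^2\mathbf 1,\tag{3}$$

$$f_i(y-g)\ge f_i(y)-\|g\|^2\quad\text{if }\lambda_i>0,\tag{4}$$

$$\lambda^\top(F(y)-F(x))\le g^\top(y-x)\quad\text{for all }x.\tag{5}$$

**Lemma 2.1.** *Each $x\in\mathcal S$ has a* reference pair *$(x^*,\lambda^*)$, where $x^*\in\mathcal S$ is Pareto critical with multiplier $\lambda^*$, such that*

$$F(x^*)\le F(x)-u(x)\mathbf 1,\qquad u(x)=e(x),\qquad\text{where } e(y)\equiv\lambda^{*\top}(F(y)-F(x^*)).$$

*Moreover, $u(y)\le e(y)$ for all $y$, and $u(x)\le R\|g(x)\|$. Every $y$ with $u(y)\le u(x^0)$ lies in $\mathcal S$.*

**Proof:** The function $\max_i(f_i(\cdot)-f_i(x))$ attains its minimum $-u(x)$ at some $x^*\in\mathcal S$. Its optimality condition provides $\lambda^*$, supported on the active indices. Since $x^*$ minimizes $\lambda^{*\top}F$, one has $u\le e$. Applying (5) at $x$, with comparison point $x^*$, gives $u(x)\le R\|g(x)\|$. Finally, if $y\notin\mathcal S$, then $F(y)\ge F(x^0)+s\mathbf 1$ for some $s>0$, so $u(y)>u(x^0)$. ∎

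By (3), a gradient step $x^+=x-g(x)$ from $x\in\mathcal S$ satisfies $u(x^+)\le u(x)-\frac34u(x)^2/R^2$. Gradient descent therefore has the rate found in [7],

$$u(x^k)\le \frac{4R^2}{3k}.\tag{6}$$

**Definition 2.1.** A Pareto critical point $x^*$ is *$\sigma$-regular*, $\sigma>0$, if it has a multiplier $\lambda^*>0$ such that

$$\Big\|\sum_ic_i\nabla f_i(x^*)\Big\|\ge\sigma\max_i\frac{|c_i|}{\lambda_i^*}\qquad\text{whenever }\sum_ic_i=0.$$

This means that the gradients are affinely independent and that their convex hull contains, within its affine hull, the ball of radius $\sigma$ around the origin. The multiplier is then unique. For $m=2$ the condition says only that both gradients have norm at least $\sigma$.

## 3. Acceleration in the regular case

Algorithm 1 is Nesterov's method with the gradient replaced by (1). The friction $b/k$ is of the type studied in [12].

---

**Algorithm 1** MO accelerated steepest descent

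1. Choose an integer $b\ge1$, $\phi_{\min}\in[0,1]$, and $x^0$. Set $x^{-1}:=x^0$ and $k:=0$.
2. Set $\phi_k:=1$ if $k\le b$, and $\phi_k:=\max\{b/k,\phi_{\min}\}$ otherwise.
3. Set $y^k:=x^k+(1-\phi_k)(x^k-x^{k-1})$ and $x^{k+1}:=y^k+d(y^k)/(2L)$.
4. Set $k:=k+1$ and go to Step 2.

---

Write $g^k=g(y^k)$ and $\lambda^k=\lambda(y^k)$. We first show that regularity at one point controls the multipliers wherever the weighted gap is small.

**Lemma 3.1.** *Let $x^*$ be $\sigma$-regular with multiplier $\lambda^*$, and let $e(y)=\lambda^{*\top}(F(y)-F(x^*))$. If $\sqrt{e(y)}<\sigma/2$, then*

$$|\lambda_i(y)-\lambda_i^*|\le\frac{2\sqrt{e(y)}}{\sigma}\,\lambda_i^*,\qquad i=1,\dots,m.$$

*If $y$ is also Pareto critical, then it is $(\sigma-2\sqrt{e(y)})$-regular.*

**Proof:** Put $e=e(y)$ and $\chi(c)=\max_i|c_i|/\lambda_i^*$. Weighting the inequality of [9, Theorem 2.1.5] by $\lambda^*$ gives

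$$\sum_i\lambda_i^*\|\nabla f_i(y)-\nabla f_i(x^*)\|^2\le e.$$

Hence $v=\sum_i\lambda_i^*\nabla f_i(y)$ has norm at most $\sqrt e$, and

$$\Big\|\sum_ic_i\nabla f_i(y)\Big\|\ge(\sigma-\sqrt e)\chi(c)\qquad\text{whenever }\sum_ic_i=0.$$

Since $g(y)$ has least norm in a convex set containing $v$, one has $\|g(y)-v\|\le\|v\|$. Taking $c=\lambda(y)-\lambda^*$ yields $\chi(c)\le\xi\equiv\sqrt e/(\sigma-\sqrt e)$, which proves the first claim. The second follows from $\lambda(y)\ge(1-\xi)\lambda^*$ and $(\sigma-\sqrt e)(1-\xi)=\sigma-2\sqrt e$. ∎

The first $b$ iterations are gradient steps. Since $\phi_b=1$, we may redefine $x^{b-1}:=x^b$ without changing later iterates. For $k\ge b$ put

$$p_k=x^k-x^{k-1},\qquad s_b=0,\qquad s_{k+1}=(1-\phi_k)s_k+\|g^k\|^2.$$

We will maintain the following bound on the speed at which any objective can decrease:

$$F(x^k)-F(x^{k-1})\ge-s_k\mathbf 1.\tag{7}$$

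It holds trivially for $k=b$. The next lemma analyzes a block of iterations against one reference pair.

**Lemma 3.2.** *Let $K\ge b$, and suppose that $\phi\le\phi_k\le2\phi$ for $K\le k<K+N$. Suppose that $x^K\in\mathcal S$, that (7) holds for $k=K$, and that the reference pair $(x^*,\lambda^*)$ of $x^K$ is $\sigma$-regular. Put*

$$\eta=\frac{\phi}{1000},\qquad E_k=e(x^k)+\frac1{1-\eta}\Big(\frac{\|p_k\|^2}2+\frac{s_k}8\Big),$$

*and assume that $E_K\le(\eta\sigma)^2/8$. Then, for $K\le k<K+N$, one has $|\lambda^k_i-\lambda_i^*|\le\eta\lambda_i^*$ for all $i$, inequality (7) holds at $k+1$, and*

$$E_{k+1}\le E_k-\frac\phi2\|p_k\|^2-\frac\phi{16}s_k-\frac1{16}\|g^k\|^2.\tag{8}$$

*Moreover, with $r=\max_{K\le k\le K+N}\|x^k-x^*\|$ and an absolute constant $C_0$,*

$$E_{K+N}\le\frac{E_K}{32}+C_0\Big(\frac{E_K}{\phi N}+\frac{\phi r^2}N\Big).\tag{9}$$

**Proof:** We argue by induction on $k$, writing $\beta=1-\phi_k$ and $e_k=e(x^k)$. Since $\|\nabla e\|^2\le e$,

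$$e(y^k)\le\big(\sqrt{e_k}+\tfrac12\|p_k\|\big)^2\le2E_k\le2E_K.$$

Lemma 3.1 gives the bound on $\lambda^k$, and in particular $\lambda^k>0$. By convexity and (7),

$$F(y^k)-F(x^k)\ge\beta\,\big(F(x^k)-F(x^{k-1})\big)\ge-\beta s_k\mathbf 1.$$

Together with (4), this proves (7) at $k+1$.

Let $\Delta=F(x^{k+1})-F(x^k)$. From (3), (5), and $p_{k+1}=\beta p_k-g^k$,

$$\lambda^{k\top}\Delta\le\beta g^{k\top}p_k-\tfrac34\|g^k\|^2=\tfrac12\beta^2\|p_k\|^2-\tfrac12\|p_{k+1}\|^2-\tfrac14\|g^k\|^2.$$

The vector $\Delta+s_{k+1}\mathbf 1$ is nonnegative, and both weight vectors sum to one. Therefore

$$(\lambda^*-\lambda^k)^\top\Delta=(\lambda^*-\lambda^k)^\top(\Delta+s_{k+1}\mathbf 1)\le\eta\,(e_{k+1}-e_k+s_{k+1}).$$

Adding the last two inequalities and using the recursion for $s_k$,

$$(1-\eta)(E_{k+1}-E_k)\le-\frac\phi2\|p_k\|^2-\Big(\frac\phi8-\eta\Big)s_k-\Big(\frac18-\eta\Big)\|g^k\|^2.$$

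This implies (8) and completes the induction.

We now prove (9). All sums run over $K\le k<K+N$. From (8) and $E_{K+N}\le E_K$,

$$\sum\|g^k\|^2\le16E_K,\qquad\sum\big(\|p_k\|^2+\|p_{k+1}\|^2\big)\le\frac{6E_K}\phi,\qquad S\equiv\sum s_{k+1}\le\frac{24E_K}\phi.\tag{10}$$

By (7) and $F(x^K)\ge F(x^*)$, the vector $F(x^{k+1})-F(x^*)+S\mathbf 1$ is nonnegative. Hence (3), (5), and $\lambda^k\ge(1-\eta)\lambda^*$ give

$$g^{k\top}(y^k-x^*)\ge\lambda^{k\top}\big(F(x^{k+1})-F(x^*)\big)\ge(1-\eta)e_{k+1}-\eta S.\tag{11}$$

Put $I_k=p_k^\top(x^*-x^k)$. Direct substitution shows that

$$g^{k\top}(y^k-x^*)=I_{k+1}-I_k+\phi_kI_k+\|p_{k+1}\|^2+(1-\phi_k)g^{k\top}p_k.$$

One has $|I_k|\le r\sqrt{2E_K}\le\phi r^2+E_K/\phi$ and

$$2I_k\le\|x^{k-1}-x^*\|^2-\|x^k-x^*\|^2.$$

As $\phi_k$ is nonincreasing, summation by parts bounds the sum of the terms $\phi_kI_k$ with $k>K$ by $\phi r^2$. Using (10), we get

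$$\sum g^{k\top}(y^k-x^*)\le C\,(E_K/\phi+\phi r^2).$$

Combining this with (10) and (11),

$$NE_{K+N}\le\sum E_{k+1}\le N\frac{\eta S}{1-\eta}+C\,(E_K/\phi+\phi r^2).$$

Since $\eta S/(1-\eta)\le E_K/32$, (9) follows. ∎

We can now establish the accelerated rate.

**Theorem 3.1.** *Assume (2), and suppose that every Pareto critical point $x$ with $F(x)\le F(x^0)$ is $\sigma$-regular. There is an absolute constant $C$ with the following property. If $b\ge C(1+LR/\sigma)^2$ and $\phi_{\min}=0$, then Algorithm 1 satisfies*

$$u(x^k)\le\frac{CbLR^2}{k^2},\qquad k\ge1.$$

*The multipliers $\lambda^k$ converge to some $\bar\lambda>0$, and the values $F(x^k)$ converge. Every limit point $\bar x$ of $\{x^k\}$ minimizes $\bar\lambda^\top F$. For $k\ge2b$,*

$$\sum_i\bar\lambda_if_i(x^k)-\sum_i\bar\lambda_if_i(\bar x)\le\frac{CbLR^2}{k^2},\qquad\min_{l\le k}\|d(y^l)\|\le\frac{C\sqrt b\,LR}{k^{3/2}}.$$

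**Proof:** For $k\le b$ the first bound follows from (6). Let $K_l=2^lb$. In block $l\ge0$ we apply Lemma 3.2 with $K=N=K_l$ and $\phi=2^{-l-1}$, using a reference pair of $x^{K_l}$. Denote its multiplier by $\lambda^{(l)}$, the value of $\eta$ by $\eta_l$, and the initial energy by $E^{(l)}$. With $C_1=\max\{4/3,4C_0\}$, we prove by induction that

$$E^{(l)}\le\frac{C_1R^2}{4^lb},\qquad\text{and the reference point is }\sigma_l\text{-regular},\quad\sigma_l=\sigma-2R\sqrt{C_1/b}\,(1-2^{-l}).\tag{12}$$

For $l=0$ this follows from (6), since $E^{(0)}=u(x^b)$ and the reference point dominates $x^0$.

Assume (12) for some $l$. The lower bound on $b$ gives $\sigma_l\ge\sigma/2$ and $E^{(l)}\le(\eta_l\sigma_l)^2/8$, so Lemma 3.2 applies.

The energy does not increase within a block. It also does not increase between blocks, because $\eta$ decreases and the new value of $e$ equals $u$, which is at most the old value of $e$. Thus $u(x^k)\le u(x^b)\le u(x^0)$ throughout. By Lemma 2.1 the iterates lie in $\mathcal S$, so $r\le R$. For $b\ge64C_0$, (9) yields

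$$E_{K_{l+1}}\le\frac{E^{(l)}}{16}+\frac{C_0R^2}{2\cdot4^lb}\le\frac{C_1R^2}{4^{l+1}b}.$$

The next reference point dominates $x^{K_{l+1}}$, so the old function $e$ is at most $C_1R^2/(4^{l+1}b)$ there. Lemma 3.1 shows that this point is $\sigma_{l+1}$-regular and that $|\lambda_i^{(l+1)}-\lambda_i^{(l)}|\le\eta_l\lambda_i^{(l)}$. This proves (12).

In block $l$ one has $u(x^k)\le E^{(l)}$, which gives the rate for $u$. The first inequality in (10), applied to the last completed block, gives the bound on $\|d(y^l)\|$.

Since $\sum_{j\ge l}\eta_j=2\eta_l$, the vectors $\lambda^{(l)}$ converge to some $\bar\lambda>0$, with $|\lambda_i^{(l)}-\bar\lambda_i|\le3\eta_l\bar\lambda_i$. Hence $\lambda^k\to\bar\lambda$. By (10) and (12),

$$S_l\equiv\sum_{k>K_l}s_k\le\frac{CR^2}{2^lb}.$$

Thus (7) and the boundedness of the iterates imply that $F(x^k)$ converges. In block $l$, the point $x^k$ minimizes $\lambda^{(l)\top}F$ to within $E^{(l)}$. Passing to the limit, $\bar x$ minimizes $\bar\lambda^\top F$.

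Finally, for $k$ in block $l$, put $v=F(\bar x)-F(x^k)+S_l\mathbf 1$. Then $v\ge0$ by (7), and $\bar\lambda^\top v\le S_l$. Therefore

$$\bar\lambda^\top\big(F(x^k)-F(\bar x)\big)=\lambda^{(l)\top}\big(F(x^k)-F(\bar x)\big)+(\lambda^{(l)}-\bar\lambda)^\top v\le E^{(l)}+3\eta_lS_l\le\frac{CR^2}{4^lb}.\qquad∎$$

**Remark 3.1.** By compactness, a suitable $\sigma$ exists whenever all Pareto critical points with $F(x)\le F(x^0)$ have affinely independent gradients and positive multipliers. For $m=2$ this means that no minimizer of a single objective satisfies $F(x)\le F(x^0)$. No assumption is made on second derivatives.

In the strongly convex case it suffices to stop decreasing the friction.

**Theorem 3.2.** *In addition to the assumptions on $F$ and $b$ in Theorem 3.1, let every $f_i$ be strongly convex with modulus $\mu>0$. Put $\kappa=L/\mu$ and $\phi_{\min}=2^{-J}$, where $J=\lceil\log_2\sqrt\kappa\,\rceil$. Then Algorithm 1 satisfies $u(x^k)\le\epsilon$ for all*

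$$k\ge C\sqrt\kappa\,\big(b+\log(2+LR^2/\epsilon)\big).$$

**Proof:** Blocks $l<J$ are as before, and they take $2^Jb\le2b\sqrt\kappa$ iterations together with the initial gradient steps. Afterwards the friction equals $\phi=2^{-J}$, and we use blocks of length $N=\lceil32C_0/\phi\rceil$.

Strong convexity of $e$ gives $r^2\le4\kappa E_K\le4E_K/\phi^2$. By (9), each block then reduces the energy by a factor of at least four. The value of $\eta$ does not increase between blocks, and it is at least the value used in the previous proof. Hence the induction (12) continues unchanged, and the claim follows. ∎

## 4. Acceleration for two objectives without regularity

Without regularity, the multipliers may vary widely at points that are nearly optimal, and Lemma 3.1 is of no use. For $m=2$ we prove the following.

**Theorem 4.1.** *Let $m=2$ and assume (2). Given $L$, $R$, and $0<\epsilon\le LR^2/2$, there is a deterministic method that returns a point $x$ with $u(x)\le\epsilon$ after*

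$$O\Big((LR^2/\epsilon)^{11/15}\log^5(LR^2/\epsilon)\Big)$$

*computations of the direction (1) with its multipliers, evaluations of $F$, and exact one-dimensional searches based on values of $F$. All its points lie in $x^0$ plus the span of the directions already computed.*

The method has two stages. The first enlarges the set of known objective values by steps at points where the multiplier agrees with a prescribed weight. It succeeds unless its points spread far along the Pareto front. In that case they provide a direction that trades one objective against the other, and the second stage uses this direction to control momentum.

We rescale so that $L=1/2$, $R=1$, $x^0=0$, and $F(0)=0$. Then $\mathcal S$ lies in the closed unit ball $B$, on which $\|\nabla f_i\|\le1$ and $|f_i|\le1$. By (6) we may assume that $\epsilon$ is below a small absolute constant. Put

$$f_\theta=\theta f_1+(1-\theta)f_2,\qquad t=f_1-f_2,$$

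and write $w_\theta=\theta w_1+(1-\theta)w_2$ for $w\in\mathbb R^2$. The parameters are

$$\omega=\epsilon^{11/15},\quad P=\sqrt{\omega/\epsilon}=\epsilon^{-2/15},\quad\nu=\epsilon^{3/10},\quad\Lambda=\lceil3\log_2(1/\epsilon)\rceil,\quad\zeta=2^{-\Lambda}.$$

### 4.1. The first stage

The multiples of $\zeta$ in $[0,1]$ are called *nodes*. Let $Z$ be the set of continuous maps $z:[0,1]\to B$ that are affine between consecutive nodes. Such a map has a unique expansion $z(\theta)=\sum_Ih_I(\theta)z_I$. Here the $h_I$ are the functions $\theta$ and $1-\theta$, together with the tent functions of height one on the dyadic intervals longer than $\zeta$. We use the norm $\|z\|^2=\sum_I\|z_I\|^2$. Note that $\sum_Ih_I(\theta)^2\le\Lambda+2$.

Algorithm 2 couples gradient steps with online gradient steps [14], in the spirit of linear coupling [2], with one auxiliary point $z(\theta)$ for each weight. The weight is selected by a fixed point condition, an idea familiar from [3].

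---

**Algorithm 2** First stage

Set $z_1:=0\in Z$. For $j=1,\dots,K$:

1. Let $X\in Z$ take, at each node $\theta$, a point among $x^0,\dots,x^{j-1}$ with the least value of $f_\theta$.
2. For $\theta\in[0,1]$ define $y(\theta)=X(\theta)+\tau(z_j(\theta)-X(\theta))$, where $\tau\in[0,1]$ minimizes $f_\theta\big(X(\theta)+\tau(z_j(\theta)-X(\theta))\big)+\zeta\tau^2/2$.
3. Starting from $[0,1]$, find by bisection $\theta'<\theta''\le\theta'+c\zeta^3$ with $\lambda_1(y(\theta'))\ge\theta'$ and $\lambda_1(y(\theta''))\le\theta''$. Here $c$ is a small absolute constant.
4. Choose a convex combination for which $\lambda_1(y(\theta'))-\theta'$ and $\lambda_1(y(\theta''))-\theta''$ average to zero. Let $\theta_j$ be this combination of $\theta',\theta''$, and let $G_j$ be this combination of $g(y(\theta')),g(y(\theta''))$. Set $y^j:=y(\theta_j)$.
5. If $\|G_j\|\le\epsilon/4$, return $y^j$. Otherwise set $x^j:=y^j-G_j$.
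6. Let $z_{j+1}$ be the projection onto $Z$ of $z_j-\frac{\nu}{2(\Lambda+2)}U_j$, where $U_j$ has coefficients $h_I(\theta_j)G_j/\|G_j\|$.

---

An iteration needs $O(\Lambda)$ directions, evaluations, and searches. The projection preserves the span of the computed directions, since reflection in that span preserves both $Z$ and the norm.

**Lemma 4.1.** *One has $\|G_j-\nabla f_{\theta_j}(y^j)\|\le\zeta$, and a point returned in Step 5 satisfies $u(y^j)\le\epsilon$. Otherwise $x^j\in\mathcal S$, $f_{\theta_j}(x^j)\le f_{\theta_j}(y^j)$, and*

$$f_{\theta_j}(x^j)\le f_{\theta_j}(x^i)-\tfrac12\|G_j\|^2\quad(0\le i<j),\qquad G_j^\top(z_j(\theta_j)-y^j)\ge-3\zeta.\tag{13}$$

**Proof:** Maps in $Z$ are $(2/\zeta)$-Lipschitz. The function minimized in Step 2 is $\zeta$-strongly convex in $\tau$, and its $\tau$-derivative is $O(1/\zeta)$-Lipschitz in $\theta$. Hence $y(\cdot)$ is $O(\zeta^{-2})$-Lipschitz. For small $c$, the points $y(\theta')$ and $y(\theta'')$ are thus within $\zeta$ of $y^j$. The multipliers combined in Step 4 average to $\theta_j$, which gives the bound on $G_j$. On return, $u(y^j)\le f_{\theta_j}(y^j)-\min f_{\theta_j}\le2(\epsilon/4+\zeta)\le\epsilon$.

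Since $|t|\le2$ on $B$, convexity gives $f_\theta(y(\theta))\le f_\theta(X(\theta))\le f_\theta(x^i)+4\zeta$ for $i<j$. Smoothness gives

$$f_{\theta_j}(x^j)\le f_{\theta_j}(y^j)+\zeta\|G_j\|-\tfrac34\|G_j\|^2.$$

As $\|G_j\|>\epsilon/4$ and $\zeta\le\epsilon^3$, both inequalities for $f_{\theta_j}(x^j)$ follow. The case $i=0$ shows that $x^j\in\mathcal S$. Finally, optimality of $\tau$ gives $\nabla f_{\theta_j}(y^j)^\top(z_j(\theta_j)-y^j)\ge-\zeta$, which implies the last inequality. ∎

Suppose that all $K$ iterations are completed. The stored data define the compact convex set

$$\Omega=\big\{(v,w)\in B\times[-1,1]^2:\ w_{\theta_j}\ge f_{\theta_j}(y^j)+G_j^\top(v-y^j)-2\zeta,\ \ j=1,\dots,K\big\}.$$

It contains $(x,F(x))$ for all $x\in B$. Define

$$\psi(\theta)=\min_{(v,w)\in\Omega}w_\theta,\qquad D_j=f_{\theta_j}(y^j)-\psi(\theta_j).$$

The function $\psi$ is concave, and $\psi(\theta)\le\min f_\theta$. Thus $D_j\le2$ is a computable upper bound for $u(y^j)$. For every $x\in\mathbb R^n$,

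$$f_{\theta_j}(x^j)\le f_{\theta_j}(x)+D_j.\tag{14}$$

Divide $[0,\frac12]$ into the *bands* $[0,\zeta],[\zeta,2\zeta],\dots,[\frac14,\frac12]$, and divide $[\frac12,1]$ symmetrically. Consider three iterates $x_-,x_\circ,x_+$ among $x^1,\dots,x^K$ whose weights $\theta_-,\theta_\circ,\theta_+$ lie in one band, of length $\rho$. Let $D$ be the maximum of $\omega$ and their three values $D_j$. We call them a *wide triple* if

$$t(x_-)+66D/\rho\le t(x_\circ)\le t(x_+)-66D/\rho.\tag{15}$$

The two bands of length $\zeta$ at the ends of $[0,1]$ contain no wide triple, since $|t|\le2$ on $B$.

The next lemma counts successive improvements of a lower envelope of lines. Its square root is of the same nature as that in the polygonal approximation of convex curves [4].

**Lemma 4.2.** *Let $\ell_1,\dots,\ell_N$ be affine functions with slopes $t_j$, and let the pairs $(\theta_j,t_j)$ lie in a rectangle with sides $\rho$ and $T$. Suppose that $\ell_j(\theta_j)\le\ell_i(\theta_j)+D$ for all $i,j$, and that $\ell_j(\theta_j)\le\ell_i(\theta_j)-\eta$ for $i<j$, where $\eta>0$. Then*

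$$N\le(2+2D/\eta)\big(1+\sqrt{\rho T/\eta}\,\big).$$

**Proof:** Put $a=T/\rho$. The numbers $q_j=\theta_j-t_j/a$ lie in an interval of length $2\rho$. Cover it by at most $1+\sqrt{\rho T/\eta}$ intervals of radius $\sqrt{\eta/a}$. Fix one of them, with center $q$, and let

$$M(\ell)=\max_{\theta\in\mathbb R}\{\ell(\theta)-a(\theta-q)^2/2\}.$$

If $q_j$ lies in this interval, then

$$M(\ell_j)=\ell_j(\theta_j)-\tfrac a2(\theta_j-q)^2+\tfrac a2(q_j-q)^2\le M(\ell_i)+\ell_j(\theta_j)-\ell_i(\theta_j)+\eta/2$$

for every $i$. Along such indices $j$, the value $M(\ell_j)$ therefore falls by at least $\eta/2$ each time, and by at most $D+\eta/2$ in total. So there are at most $2+2D/\eta$ of them. ∎

**Lemma 4.3.** *Let $K=\lceil C\Lambda^4\epsilon^{-11/15}\rceil$ with $C$ large enough. If Algorithm 2 completes $K$ iterations, then either $D_j\le\epsilon$ for some $j$, or there is a wide triple.*

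**Proof:** Suppose that neither holds. Write $t_j=t(x^j)$. Classify the indices by the band containing $\theta_j$ and by the number $D\in\{2\epsilon,4\epsilon,\dots\}$ with $D/2<D_j\le D$.

In one class, the values $t_j$ are covered by two intervals of length $T=66\max\{D,\omega\}/\rho$. Otherwise a greedy covering from the left would produce a wide triple. We thus obtain $O(\Lambda^2)$ *groups*, in each of which the pairs $(\theta_j,t_j)$ lie in a rectangle with sides $\rho,T$, where

$$\rho T\le66P^2D.\tag{16}$$

*Iterations with $\|G_j\|>D_j/\nu$.* In a given group, apply Lemma 4.2 to these iterations, with $\ell_j(\theta)=f_\theta(x^j)$ and $\eta=D^2/(8\nu^2)$. Its hypotheses follow from (13) and (14). Since $D/\eta\le8\epsilon^{-2/5}$, the group contains $O(P\epsilon^{-3/5})$ such iterations. Their total number is $O(\Lambda^2P\epsilon^{-3/5})$.

*A comparison map.* At each node $\theta$ choose $(v(\theta),w(\theta))\in\Omega$ attaining $\psi(\theta)$, and put $\pi(\theta)=w_1(\theta)-w_2(\theta)$. This is a supergradient of $\psi$ at $\theta$, so $\pi$ is nonincreasing.

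Starting from $[0,1]$, bisect a dyadic interval $[\alpha,\beta]$ whenever it contains some $\theta_j$ with

$$(\beta-\alpha)(\pi(\alpha)-\pi(\beta))>D_j/4.\tag{17}$$

Intervals of length $\zeta$ are never bisected, because $|\pi|\le2$. Let $(z^*,w^*)$ interpolate $(v,w)$ linearly between the endpoints of the final intervals. Then $z^*\in Z$ and $(z^*(\theta),w^*(\theta))\in\Omega$.

By concavity, both $w(\alpha)_\theta$ and $w(\beta)_\theta$ exceed $\psi(\theta)$ on $[\alpha,\beta]$ by at most the left-hand side of (17). Hence $w^*(\theta_j)_{\theta_j}\le\psi(\theta_j)+D_j/4$. The definition of $\Omega$ and (13) now give

$$G_j^\top\big(z_j(\theta_j)-z^*(\theta_j)\big)\ge\tfrac34D_j-5\zeta\ge\tfrac12D_j\qquad\text{for all }j.\tag{18}$$

To bound $\|z^*\|$, fix a group and a length $s$. Let $I_1,\dots,I_N$, from left to right, be the intervals of length $s$ bisected on account of members of the group, and suppose $N>20$. Across each of them $\pi$ drops by more than $D/(8s)$.

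For a member $j$ and a node $\theta$, one has $f_\theta(x^j)\ge w(\theta)_\theta$ and $f_{\theta_j}(x^j)\le w(\theta)_{\theta_j}+D$. Subtracting,

$$(\theta-\theta_j)(\pi(\theta)-t_j)\le D.$$

Apply this to the member responsible for $I_1$ at the left endpoint of $I_3$, and to the member responsible for $I_N$ at the right endpoint of $I_{N-2}$. We obtain

$$T\ge\frac{(N-4)D}{8s}-\frac{2D}s=\frac{(N-20)D}{8s}.$$

Also $\rho\ge(N-2)s$. By (16), $N=O(P)$. Summing over groups and lengths, $O(\Lambda^3P)$ intervals are bisected. The tent coefficients of $z^*$ vanish on all other intervals, and every coefficient has norm at most $2$. Thus $\|z^*\|^2=O(\Lambda^3P)$.

*Iterations with $\|G_j\|\le D_j/\nu$.* Let $N'$ be their number. By (18), $\langle U_j,z_j-z^*\rangle$ is nonnegative for all $j$, and it is at least $\nu/2$ for these iterations. Expand $\|z_{j+1}-z^*\|^2$, use $\|U_j\|^2\le\Lambda+2$ and the nonexpansiveness of the projection, and sum over $j$. This gives

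$$\frac{\nu N'}2\le\sum_j\langle U_j,z_j-z^*\rangle\le\frac{(\Lambda+2)\|z^*\|^2}{\nu}+\frac{\nu K}4.$$

Hence $N'\le K/2+O(\Lambda^4P\epsilon^{-3/5})$.

Adding the two counts gives $K=O(\Lambda^4P\epsilon^{-3/5})=O(\Lambda^4\epsilon^{-11/15})$. This is a contradiction for large $C$. ∎

### 4.2. The second stage

Suppose that a wide triple has been found. Exchanging the objectives if necessary, we may assume that its band is $[\rho,2\rho]$ with $\rho\le1/4$. The triple forces both multipliers to be positive near the level of $x_\circ$, and it supplies a direction along which the objectives move in opposite senses.

**Lemma 4.4.** *Suppose that $F(y)\le F(x_\circ)+D\mathbf 1$, $\|g(y)\|\le D$, and $\|y-x_\pm\|\le3$. Then $\lambda(y)>0$, and the unit vector $v$ pointing from $y$ to $x_-$ satisfies*

$$\nabla f_1(y)^\top v\le-4\omega,\qquad\nabla f_2(y)^\top v\ge4\omega.$$

**Proof:** The vector $F(x_\circ)+D\mathbf 1-F(y)$ is nonnegative. By (14), its weighted sum with weight $\theta_\circ$ is at most $2D$. So its entries are at most $2D/\rho$, and $|t(y)-t(x_\circ)|\le2D/\rho$. By (15), the numbers $T_-=t(y)-t(x_-)$ and $T_+=t(x_+)-t(y)$ are at least $64D/\rho$. Using (14) again, for all $\theta$,

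$$f_\theta(x_-)-f_\theta(y)\le D-(\theta-\theta_-)T_-,\qquad f_\theta(x_+)-f_\theta(y)\le D+(\theta-\theta_+)T_+.$$

At $\theta=\lambda_1(y)$ both left-hand sides are at least $-3D$, by (5). Hence $\rho/2\le\lambda_1(y)\le3/4$.

At $\theta=1$, the first inequality and convexity give $\nabla f_1(y)^\top(x_--y)\le-31D/\rho$. Consequently,

$$\lambda_2(y)\nabla f_2(y)^\top(x_--y)=\big(g(y)-\lambda_1(y)\nabla f_1(y)\big)^\top(x_--y)\ge-3D+15D.$$

Divide both bounds by $\|x_--y\|\le3$ and use $D\ge\omega$. ∎

Algorithm 3 uses undamped momentum, corrected along $v$ so that both objectives change by the same amount. Put $\delta=(\omega/25)^2$. For small $\epsilon$ one has $24\delta\le\epsilon$.

---

**Algorithm 3** Second stage

1. Set $\bar x:=x_\circ$.
2. Start an *epoch*: set $\bar F:=F-F(\bar x)$, $x_0:=y_0:=\bar x$, and $j:=0$.
3. Let $h_j$ be the common value of the two entries of $\bar F(y_j)$. Set $g_j:=g(y_j)$, $x_{j+1}:=y_j-g_j$, and $H_{j+1}:=h_j-\frac34\|g_j\|^2$.
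4. If $H_{j+1}\le-\delta$, set $\bar x:=x_{j+1}$ and go to Step 2. If $j+1>9\sqrt\delta/\epsilon$ or $y_j=x_-$, return $\bar x$.
5. Let $v_j$ be the unit vector from $y_j$ to $x_-$. Find $|w_{j+1}|\le\sqrt\delta$ such that $y_{j+1}:=2x_{j+1}-x_j+w_{j+1}v_j$ satisfies $t(y_{j+1})=t(\bar x)$. If the endpoints $\pm\sqrt\delta$ do not bracket a root, return $\bar x$.
6. Set $j:=j+1$ and go to Step 3.

---

By (3), $\bar F(x_j)\le H_j\mathbf 1$, where $H_0=0$. Each restart therefore decreases both objectives by at least $\delta$. In particular $F(\bar x)\le F(x_\circ)$ and $\bar x\in\mathcal S$ at all times.

**Lemma 4.5.** *An epoch with $\Gamma\equiv u(\bar x)>\epsilon$ ends in a restart after at most $1+9\sqrt\delta/\Gamma$ steps.*

**Proof:** Put $p_l=x_l-x_{l-1}$, with $p_0=0$ and $w_0=0$, and let $W_j=\sum_{l\le j}|w_l|$. Suppose that $y_0,\dots,y_j$ are defined, that $W_j\le\sqrt\delta/4$, and that $H_1,\dots,H_{j+1}>-\delta$. We show that Step 5 succeeds with $W_{j+1}\le\sqrt\delta/4$, and that $j+1\le9\sqrt\delta/\Gamma$. The lemma then follows by induction.

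*Energy.* By (5), $h_l\le H_l+g_l^\top(y_l-x_l)$. Since $p_{l+1}=y_l-x_l-g_l$,

$$H_{l+1}+\tfrac12\|p_{l+1}\|^2+\tfrac14\|g_l\|^2\le H_l+\tfrac12\|p_l\|^2+|w_l|\big(\|p_l\|+\tfrac12|w_l|\big).$$

As long as $\|p_l\|\le2\sqrt\delta$, the last terms sum to less than $\delta$. Summing and using $H_{l+1}>-\delta$, induction on $l\le j$ gives

$$\|p_{l+1}\|\le2\sqrt\delta,\qquad|H_{l+1}|\le\delta,\qquad\sum_{l\le j}\|g_l\|^2\le8\delta,\qquad-\delta\le h_l\le7\delta.\tag{19}$$

Let $x^*$ be a reference point of $\bar x$, so that $\bar F(x^*)\le-\Gamma\mathbf 1$. By (19) and convexity, the midpoint of $x^*$ and any $x_l$ or $y_l$ considered here satisfies $\bar F\le0$. It thus lies in $\mathcal S$, and these iterates are within distance $2$ of $x^*$. Lemma 4.4 therefore applies at $y_0,\dots,y_j$. In particular $y_j\ne x_-$, and (4) gives

$$\big(H_{l+1}-\tfrac14\|g_l\|^2\big)\mathbf 1\le\bar F(x_{l+1})\le H_{l+1}\mathbf 1.$$

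*Corrections.* Let $\hat y=2x_{j+1}-x_j$ and $A=2H_{j+1}-H_j$. Each entry of $F(\hat y)-2F(x_{j+1})+F(x_j)$ lies between $0$ and $\|p_{j+1}\|^2/2\le2\delta$. Hence both entries of $\bar F(\hat y)$ lie in

$$\big[A-\tfrac12\|g_j\|^2,\ A+4\delta\big],$$

an interval of length at most $8\delta$.

The segment searched in Step 5 stays within $6\sqrt\delta$ of $y_j$. By Lemma 4.4 and smoothness, $f_1$ decreases along it and $f_2$ increases, both at a rate of at least $3\omega$. Since $6\omega\sqrt\delta>8\delta$, the endpoints bracket a root. In passing from $\hat y$ to that root, one objective rises and the other falls, so

$$A-\tfrac12\|g_j\|^2+3\omega|w_{j+1}|\le h_{j+1}\le A+4\delta.$$

With $c_l=h_l-H_l$, this implies

$$3\omega|w_{j+1}|\le c_{j+1}-c_j+\tfrac54\|g_j\|^2,\qquad c_{j+1}\le6\delta.$$

The same inequalities hold at all earlier steps, and $c_0=0$. Summing and using (19) gives $3\omega W_{j+1}\le16\delta$. Thus $W_{j+1}\le\sqrt\delta/4$.

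*Length.* Put $I_l=p_l^\top(x^*-x_l)$. By (5) and (19), $g_l^\top(y_l-x^*)\ge\Gamma-\delta$. Therefore

$$\begin{aligned}I_{l+1}&\ge I_l-2|w_l|+g_l^\top(y_l-x^*)-g_l^\top(y_l-x_l)-\|p_{l+1}\|^2\\&\ge I_l-2|w_l|+\Gamma-12\delta\ \ge\ I_l-2|w_l|+\Gamma/2.\end{aligned}$$

Since $I_0=0$ and $I_{j+1}\le4\sqrt\delta$, we conclude that $(j+1)\Gamma/2\le9\sqrt\delta/2$. ∎

**Proof of Theorem 4.1:** Run Algorithm 2 with $K$ as in Lemma 4.3, at a cost of $O(\Lambda^5\epsilon^{-11/15})$. If it returns a point, or if some $D_j\le\epsilon$, we have a point $y^j$ with $u(y^j)\le\epsilon$. Otherwise there is a wide triple, and we run Algorithm 3. By Lemma 4.5, it can only return a point with $u(\bar x)\le\epsilon$.

It remains to count the steps of Algorithm 3. Each restart decreases $\Gamma=u(\bar x)$ by at least $\delta$. We distinguish three ranges.

- If $\Gamma\ge2\sqrt\delta$, then $\|g_0\|\ge\Gamma$ by Lemma 2.1. The epoch has one step and decreases $\Gamma$ by at least $\frac34\Gamma^2$. There are $O(\delta^{-1/2})$ such epochs.
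- The epochs with $\epsilon<\Gamma<2\sqrt\delta$ take $O(\sqrt\delta/\Gamma)$ steps each. Their total is $O(\sqrt\delta/\epsilon+\Lambda\delta^{-1/2})$.
- There are at most $1+\epsilon/\delta$ epochs with $\Gamma\le\epsilon$, each with $O(\sqrt\delta/\epsilon)$ steps.

Since $\sqrt\delta=\epsilon^{11/15}/25$, the sum is $O(\Lambda\epsilon^{-11/15})$. Undoing the scaling completes the proof. ∎

**Remark 4.1.** Suppose that the two objectives have a common minimizer $x^*$. Outside the two end bands, (14) gives $|t(x^j)-t(x^*)|\le D_j/\rho$, and in the end bands $\rho T\le4\zeta$ is available trivially. Thus (16) holds with $P$ replaced by $1$, and Algorithm 2 alone succeeds with $K=O(\Lambda^4\epsilon^{-3/5})$. This is the rate $k^{-5/3}$ up to logarithms.

## 5. Concluding remarks

The steepest descent direction (1) can be accelerated without being modified and without assuming that its multipliers settle. For regular convex problems with bounded level sets, and any number of objectives, Nesterov's iteration with enough friction attains $1/k^2$. For two convex objectives with bounded level sets, a rate better than $1/k$ by a power of $k$ is always attainable.

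These results do not settle the question of [7] in full. The constant in Theorem 3.1 grows like $(LR/\sigma)^2$, and choosing $b$ requires a bound on this ratio. Theorem 4.1 counts oracle calls and exact searches, but not the work spent on stored data, and its output need not dominate $x^0$. We have not determined the best exponent for two objectives, and we prove no acceleration for three or more objectives without regularity.
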